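# The far edge of the entropy landscape in the binary perceptron problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the entropy landscape of solution-pairs of the binary perceptron ends at large Hamming distance. For Gaussian patterns and sufficiently small constraint density $\alpha$, we prove that it ends with a jump and never passes through zero. With high probability, each distance is realized either by no pair of solutions or by at least $(2-\varepsilon)^N$ pairs, where $N$ is the number of weights and $\varepsilon\to0$ as $\alpha\to0$. The distance $N-k$ occurs exactly when the same patterns can be learned with weights in $\{-1,0,1\}$ of which $k$ are nonzero. As $\alpha\to0$, the relative diameter of the solution space is $1-(\log 2+o(1))\alpha/\log(1/\alpha)$, whereas the annealed entropy stays positive up to a distance exponentially close to $1$. In the same limit we compute the quenched entropy near the diameter to order $\alpha$. It has an annealed branch and a frozen branch, and the frozen branch ends at positive entropy.

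## 1. Introduction

A binary perceptron stores $P=\alpha N$ random patterns in $N$ synaptic weights equal to $\pm1$. Huang, Wong and Kabashima [1] described its solution space through the entropy $s(d)$ of pairs of solutions at Hamming distance $Nd$, computed in the annealed and replica symmetric approximations. From its behavior at small $d$ they inferred that typical solutions are isolated, which Gong and Li have now proved [2]. The capacity predicted by Krauth and Mézard [3] has also been established [4, 5, 6].

Much less is known about the other end of the landscape. In [1], the largest distance $d_{\max}$ is identified with a zero of $s(d)$, and the annealed curve is found to be a good approximation at low density. Abbe, Li and Sly [7] constructed a connected cluster of diameter $(1-O(\sqrt\alpha))N$ for $\pm1$ patterns and small $\alpha$. Moment bounds for pairs at a given distance are available for random $K$-SAT [8] and for the symmetric perceptron [9, 10], where the diameter is trivially $N$. To our knowledge, it has not been asked whether the pair entropy really vanishes at the diameter.

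We show that it does not, for Gaussian patterns and small $\alpha$. The midpoint of two distant solutions is a sparse vector with entries in $\{-1,0,1\}$, and it must classify all the patterns by itself. Such midpoints run out while the pair entropy is still close to $\log 2$. Theorem 1 shows that this is the only obstruction: *every* sufficiently sparse ternary solution is the midpoint of exponentially many solution-pairs. This gives an exact identity for the diameter of a single instance. Theorem 2 gives the location and height of the jump, and the shape of the landscape next to it, as $\alpha\to0$.

The difficulty is that the sparsest midpoint depends on all the patterns. Completing it to a pair is a symmetric perceptron problem with unequal and possibly very narrow windows, and this problem must be solved for exponentially many candidate midpoints at once. Second moment estimates [9, 11] and tail bounds [12, 13] are known for windows of equal width. We prove a lower bound on the number of solutions that holds for an arbitrary closed target set of not too small Gaussian measure. It nearly matches the annealed count and fails with exponentially small probability (Proposition 2).

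Several ideas are borrowed. Correcting errors in stages goes back to Kim and Roche [14], although our stages split the variance of the patterns and not the set of weights. Amplifying a small success probability by concentration is due to Frieze [15]. Fractional moments are a standard tool for the random energy model and its relatives [16, 17]. Ternary weights were studied with replicas in [18], and the sharpness of the counting threshold for sparse vectors has a counterpart in planted inference [19].

Section 2 defines the problem. Section 3 counts the pairs with a given midpoint and determines which distances occur. Section 4 computes the landscape near the diameter, and Section 5 discusses the results and their limits. Proposition 2 is proved in Appendix A.

## 2. Problem definition

Let $P=\lfloor\alpha N\rfloor$, and let $A=(\xi_i^\mu)$ be the $P\times N$ matrix of patterns, with independent standard Gaussian entries. (The patterns in [1] are $\pm1$; the annealed and replica formulas are the same for both choices.) A *solution* is a vector $J\in\{\pm1\}^N$ with $AJ>0$. Inequalities and absolute values of vectors are taken coordinatewise.

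Let $\mathcal N(D)$ be the number of ordered pairs of solutions at Hamming distance $D$. For integer $Nd$, set

$$s(d)=\frac1N\log\mathcal N(Nd),\qquad d_{\max}=\max\{d:\mathcal N(Nd)>0\},$$

with $\log0=-\infty$.

A *ternary solution* is a vector $v\in\{-1,0,1\}^N$ with $Av>0$. We write $|v|$ for its number of nonzero entries, and $k_*$ for the least $|v|$ among ternary solutions.

A pair $(J^1,J^2)$ is determined by its midpoint $v=(J^1+J^2)/2$ and by $u=(J^1-J^2)/2$, which is a sign vector on the complement of the support of $v$. The distance is $N-|v|$, and both members are solutions exactly when $|Au|<Av$. Therefore

$$\mathcal N(N-k)=\sum_{|v|=k}F(v),\qquad F(v)=\#\{u:|Au|<Av\},\tag{1}$$

and only ternary solutions contribute. For $\delta\le1/2$, at most $e^{NS(\delta)}$ ternary vectors have $|v|\le\delta N$, where

$$S(\delta)=H_2(\delta)+\delta\log2,\qquad H_2(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta).$$

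Throughout, $L=\log(1/\alpha)$, and $C$ denotes absolute constants. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$. The symbol $o(\cdot)$ refers to the subsequent limit $\alpha\to0$. Thus "$X=Y+o(\alpha)$ w.h.p." means that, for each $\zeta>0$ and each sufficiently small $\alpha$, we have $|X-Y|\le\zeta\alpha$ w.h.p.

Let $\gamma$ be the standard Gaussian measure, $Z$ a standard normal variable, and $p(m)=\mathbb P(|Z|\le m)$. The function $p$ is concave on $[0,\infty)$, and

$$\sqrt{2/\pi}\,m\,e^{-m^2/2}\le p(m)\le\sqrt{2/\pi}\,m,\qquad 1-p(m)\le e^{-m^2/2}.\tag{2}$$

We use three standard inequalities. The first is Gaussian concentration in Maurey's form [20]. For a closed set $E$ of positive measure in any dimension,

$$\int e^{\operatorname{dist}(x,E)^2/4}\,d\gamma(x)\le\frac1{\gamma(E)}.\tag{3}$$

Here $\operatorname{dist}$ is Euclidean distance, which for matrices is the Frobenius distance.

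The second is hypercontractivity [21]. If $0\le q\le1$, $\beta>0$ and $h(x)=\int f(\sqrt q\,x+\sqrt{1-q}\,y)\,d\gamma(y)$, then

$$\|h\|_{L^{1+\beta}(\gamma)}\le\|f\|_{L^{1+q\beta}(\gamma)}.\tag{4}$$

The third bounds the cost of translating a Borel set $K$. For $0<\eta\le1$,

$$\gamma(K-a)\ge\gamma(K)^{1+\eta}e^{-\|a\|^2/\eta}.\tag{5}$$

Indeed, Hölder's inequality gives $\gamma(K)=\int_{K-a}e^{-\langle a,z\rangle-\|a\|^2/2}d\gamma(z)\le\gamma(K-a)^{1/(1+\eta)}e^{\|a\|^2/(2\eta)}$.

## 3. Solution-pairs around a fixed midpoint

### 3.1. Annealed approximation

The annealed pair entropy computed in [1] can be written as

$$s_{\rm ann}(d)=\log2+H_2(d)+\alpha\log\frac{\arccos(2d-1)}{2\pi}.\tag{6}$$

For small $\alpha$, its last zero is at $1-d\sim\pi^24^{-1/\alpha}$. Counting midpoints gives a much stronger restriction.

**Proposition 1.** *Let $\alpha>0$ and $0<\delta\le1/2$ satisfy $S(\delta)<\alpha\log2$. W.h.p. there is no ternary solution with $|v|\le\delta N$, and hence no solution-pair at distance $(1-\delta)N$ or more. The same holds for uniform $\pm1$ patterns.*

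*Proof.* By symmetry, each $v$ is a ternary solution with probability at most $2^{-P}$. Take a union bound and use (1). ∎

For example, take $\alpha=0.198$, the lowest density for which [1] plots the landscape. Since $S(0.025)<0.135<\alpha\log2$, w.h.p. there is no pair with $d\ge0.975$. Yet $s_{\rm ann}(0.975)\approx0.219$.

We now anneal only over $u$. For a ternary solution $v$ with $|v|=k<N$, put $n=N-k$ and

$$x(v)=\frac{Av}{\sqrt k},\qquad m(v)=\frac{Av}{\sqrt n},\qquad \Lambda(v)=\sum_\mu\log\frac1{p(m_\mu(v))}.$$

For fixed $v$, the columns outside its support are independent of $Av$. So, on the event $Av>0$,

$$\mathbb E[F(v)\mid Av]=2^ne^{-\Lambda(v)}.\tag{7}$$

### 3.2. Quenched computation of $F(v)$

The next estimate will show that (7) is nearly attained for all sparse midpoints simultaneously. The target set need not be symmetric, convex or a product.

**Proposition 2.** *There are absolute constants $\kappa_0,C>0$ with the following property. Let $G$ be a $P\times n$ standard Gaussian matrix, with $P$ arbitrary and $n\ge3$. Let $B\subset\mathbb R^P$ be closed, with $\gamma(B)\ge e^{-\Lambda}$. Suppose that $0<\epsilon\le1$, $t\ge0$, $0<\kappa\le\kappa_0$ and*

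$$\Lambda+t+\log(n/\epsilon)\le\kappa n.$$

*Then, with probability at least $1-e^{-t}$, the number of $u\in\{\pm1\}^n$ with $\operatorname{dist}(Gu/\sqrt n,B)\le\epsilon$ is at least*

$$2^n\exp\left[-\Lambda-C\kappa^{1/4}(\Lambda+t)-C\log(n/\epsilon)\right].$$

The proof is in Appendix A. To apply it, write $m_*(v)=\min\{1,\min_\mu m_\mu(v)\}$. Since $p(m)\le m$,

$$\log(1/m_*(v))\le\Lambda(v).\tag{8}$$

**Proposition 3.** *Fix $\alpha\le1/2$, $0<\kappa\le\kappa_0$, and $0<\delta\le1/2$ with $S(\delta)\le\kappa/8$. W.h.p., every ternary solution with $|v|\le\delta N$ and $\Lambda(v)\le\kappa N/8$ satisfies*

$$\log F(v)\ge(N-|v|)\log2-\Lambda(v)-C\kappa^{5/4}N-C\log(1/m_*(v)).\tag{9}$$

*Proof.* Fix $v$, and condition on a value of $Av>0$ with $\Lambda(v)\le\kappa N/8$. Apply Proposition 2 to the columns outside the support of $v$, with

$$B=\{z:|z|\le(1-1/N)\,m(v)\},\qquad\epsilon=\frac{m_*(v)}{2N},\qquad t=NS(\delta)+\sqrt N.$$

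Concavity of $p$ gives $\gamma(B)\ge(1-1/N)^Pe^{-\Lambda(v)}\ge e^{-\Lambda(v)-1}$. By (8), for large $N$,

$$\Lambda(v)+1+t+\log(n/\epsilon)\le\tfrac38\kappa N+2\sqrt N\le\kappa n,$$

so the hypothesis holds. Every point $z$ within $\epsilon$ of $B$ satisfies $|z|<m(v)$. Hence (9) fails with conditional probability at most $e^{-t}$. A union bound over $v$ leaves a failure probability of at most $e^{-\sqrt N}$. ∎

### 3.3. Distances attained in a single instance

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are $\alpha_0,\delta_0>0$ such that, for Gaussian patterns and $0<\alpha\le\alpha_0$, the following hold w.h.p.*

*(a) Every ternary solution with $|v|\le\delta_0N$ is the midpoint of at least $(2-\varepsilon)^N$ ordered solution-pairs.*

*(b) For every $0\le k\le N$, we have $\mathcal N(N-k)\ge(2-\varepsilon)^N$ if some ternary solution has $|v|=k$, and $\mathcal N(N-k)=0$ otherwise.*

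*In particular,*

$$Nd_{\max}=N-k_*\qquad\text{and}\qquad s(d_{\max})\ge\log(2-\varepsilon).$$

*Proof.* (a) Let $\kappa\le\kappa_0$ be small in terms of $\varepsilon$. Choose $\delta_0<1/2$ with $S(\delta_0)=\kappa/32$. Take $\alpha$ so small that $\alpha L\le\kappa/32$ and $S(\alpha^2)<\alpha\log2$.

By Proposition 1, w.h.p. all ternary solutions have $|v|\ge\alpha^2N$. For these, $m_\mu\ge\alpha x_\mu$, and concavity gives $p(m_\mu)\ge\alpha p(x_\mu)$.

For fixed $v\ne0$, the vector $Av/\sqrt{|v|}$ is standard Gaussian. Since $p(|Z|)$ is uniform on $[0,1]$, we have $\mathbb E[p(Z)^{-1/2};Z>0]=1$. Markov's inequality gives

$$\mathbb P\Big(Av>0,\ \sum_\mu\log\frac1{p(x_\mu(v))}>3NS(\delta_0)\Big)\le e^{-3NS(\delta_0)/2}.$$

By a union bound, w.h.p. every ternary solution with $|v|\le\delta_0N$ satisfies

$$\Lambda(v)\le N\big(\alpha L+3S(\delta_0)\big)\le\kappa N/8.$$

Now (8) and (9) give $\log F(v)\ge N(\log2-C\kappa)$, which proves (a).

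(b) For $k\le\delta_0N$, use (a) and (1). We show that $\mathcal N(N-k)\ge(2-\varepsilon)^N$ for all larger $k$.

Let $v$ be supported on the first $k$ coordinates. Fix a sign vector $u$ on the other coordinates, and condition on $y=Au/\sqrt k$. The entries of $y$ are independent centered Gaussians of variance at most $1/\delta_0$. So $\|y\|^2\le2P/\delta_0$, except with probability exponentially small in $P$. By (5) with $\eta=1$, the set

$$B=\{z:z_\mu\ge|y_\mu|+1\text{ for all }\mu\}$$

then has measure at least $e^{-CP/\delta_0}$.

If $\alpha$ is small in terms of $\delta_0$, Proposition 2 applies to the first $k$ columns with $\kappa=\kappa_0$, $\epsilon=1/2$ and $t=\sqrt N$. Thus, except with probability $2e^{-\sqrt N}$, at least $2^ke^{-CP/\delta_0}$ choices of $v$ satisfy $Av>|Au|$.

By Markov's inequality and a union bound over $k$, w.h.p. this holds for at least half of the vectors $u$, for every $k>\delta_0N$. Hence $\mathcal N(N-k)\ge2^{N-1}e^{-CP/\delta_0}$, which suffices for small $\alpha$. ∎

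At these densities, the equation $s(d)=0$ has no solution, even approximately.

## 4. Distance landscape near the diameter

The relevant distances are $d=1-\delta$ with $\delta\simeq\omega\alpha/L$ and $\omega$ fixed. On this scale,

$$\delta=o(\alpha),\qquad S(\delta)=(\omega+o(1))\alpha.\tag{10}$$

For $0\le\theta\le1$, define

$$\phi(\theta)=\log\mathbb E[Z^\theta;Z>0]=\log\frac{2^{\theta/2}\,\Gamma\!\left(\frac{1+\theta}2\right)}{2\sqrt\pi},\qquad I(\theta)=\theta\phi'(\theta)-\phi(\theta).$$

Since $I'=\theta\phi''$, the function $I$ increases strictly from $I(0)=\log2$ to

$$\omega_1=I(1)=\tfrac12\big(\log(4\pi)-\gamma_E\big)\approx0.977,$$

where $\gamma_E$ is Euler's constant. For $\omega\ge\log2$, put

$$\Psi(\omega)=\inf_{0<\theta\le1}\frac{\omega+\phi(\theta)}\theta .$$

The derivative of the quotient in $\theta$ is $(I(\theta)-\omega)/\theta^2$. Therefore

$$\Psi(\omega)=\begin{cases}\omega-\frac12\log(2\pi),&\omega\ge\omega_1,\\[2pt]\phi'\big(I^{-1}(\omega)\big),&\log2\le\omega\le\omega_1.\end{cases}\tag{11}$$

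In particular, $\Psi(\log2)=\phi'(0)=\mathbb E\log|Z|=-\frac12(\gamma_E+\log2)$.

### 4.1. Fractional moment bound for $s(d)$

Fix $0<\theta\le1$. By (1), $\mathcal N(N-k)^\theta\le\sum_{|v|=k}F(v)^\theta$. Conditional Jensen, (7) and (2) give

$$\mathbb E F(v)^\theta\le2^{n\theta}\Big(\frac{2k}{\pi n}\Big)^{\theta P/2}e^{P\phi(\theta)}.$$

Apply Markov's inequality with a factor $N^2$. W.h.p., simultaneously for all $\delta=k/N\in(0,1/2]$,

$$s(1-\delta)\le(1-\delta)\log2+\frac\alpha2\log\frac{2\delta}{\pi(1-\delta)}+\frac{S(\delta)+\alpha\phi(\theta)}\theta+\frac{C\log N}{\theta N}.\tag{12}$$

At $\theta=1$ and on the scale (10), the right side equals $s_{\rm ann}(1-\delta)+o(\alpha)$.

### 4.2. Construction of the midpoints

To match (12), we need ternary solutions with a prescribed lower bound on the product of their margins $x_\mu(v)$. We first construct approximate ones.

**Lemma 4.** *Divide $kb$ coordinates into $k$ blocks of size $b$, and let $\Omega$ be the set of $0$–$1$ vectors with exactly one $1$ in each block. Let $G$ be a $P\times kb$ standard Gaussian matrix. Let $B\subset\mathbb R^P$ be closed, with $\gamma(B)\ge e^{-\Lambda}$. Suppose that $0<\beta\le1$ and $(1+\beta)^2\Lambda\le k\log b$. Then, with probability at least $1-e^{-t}$, at least $\frac12b^ke^{-\Lambda}$ vectors $v\in\Omega$ satisfy*

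$$\operatorname{dist}(Gv/\sqrt k,B)^2\le\frac4\beta\big(kb^{-\beta^2/2}+2\big)+4t.\tag{13}$$

*Proof.* Let $X=\#\{v\in\Omega:Gv/\sqrt k\in B\}$, so that $\mathbb EX=b^k\gamma(B)$. Fix $v\in\Omega$, and let $g_1,\dots,g_k$ be the columns it selects. For $T\subset\{1,\dots,k\}$, put

$$h_T=\mathbb P\big(Gv/\sqrt k\in B\mid g_i,\ i\in T\big).$$

Classifying the vectors of $\Omega$ by the blocks in which they agree with $v$ gives $\mathbb E[X\mid g_1,\dots,g_k]\le\sum_Tb^{k-|T|}h_T$. The function $y\mapsto y^\beta$ is concave and subadditive, so

$$\mathbb EX^{1+\beta}=b^k\,\mathbb E\big[\mathbf 1_B(Gv/\sqrt k)X^\beta\big]\le b^{k(1+\beta)}\sum_Tb^{-\beta|T|}\,\mathbb Eh_T^{1+\beta}.$$

By (4) with $q=|T|/k$,

$$\mathbb Eh_T^{1+\beta}\le\gamma(B)^{(1+\beta)/(1+q\beta)}\le\gamma(B)^{1+\beta}e^{\beta(1+\beta)q\Lambda}.$$

Using the hypothesis on $\Lambda$, we obtain

$$\frac{\mathbb EX^{1+\beta}}{(\mathbb EX)^{1+\beta}}\le\big(1+b^{-\beta^2/(1+\beta)}\big)^k\le\exp\big(kb^{-\beta^2/2}\big).$$

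Let $E$ be the closed set of matrices with $X\ge\frac12\mathbb EX$. Hölder's inequality gives $\frac12\mathbb EX\le\|X\|_{1+\beta}\,\gamma(E)^{\beta/(1+\beta)}$. Hence $\log(1/\gamma(E))\le(kb^{-\beta^2/2}+2)/\beta$.

By (3), with probability at least $1-e^{-t}$, there is $G'\in E$ with $\|G-G'\|_F^2$ at most the right side of (13). Since $v/\sqrt k$ is a unit vector, every $v$ counted by $X(G')$ satisfies (13). ∎

We now correct the remaining error with a small set of reserved weights.

**Proposition 5.** *Fix $0<\theta\le1$, $0<\zeta<1/2$ and $\omega>I(\theta)+2\zeta$. There is $\tau\in(0,1)$ such that the following holds for all sufficiently small $\alpha$. W.h.p., at least $e^{P(\omega-I(\theta)-2\zeta)}$ ternary solutions satisfy*

$$|v|=k:=\lfloor\omega P/L\rfloor,\qquad x(v)\in[\tau/3,3/\tau]^P,\qquad\sum_\mu\log x_\mu(v)\ge P\big(\phi'(\theta)-4\zeta\big).$$

*Proof.* Consider the law with density proportional to $z^\theta e^{-z^2/2}$ on $[\tau,1/\tau]$. As $\tau\to0$, its relative entropy with respect to the standard normal law tends to $I(\theta)$, and its mean of $\log z$ tends to $\phi'(\theta)$. Fix $\tau$ so that both are within $\zeta/2$ of their limits. A change of measure and the law of large numbers show that, for large $P$, the set

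$$B=\Big\{z\in[\tau,1/\tau]^P:\sum_\mu\log z_\mu\ge P\big(\phi'(\theta)-\zeta\big)\Big\}$$

has $\gamma(B)\ge e^{-P(I(\theta)+\zeta)}$.

Put $k_2=\lfloor k/L\rfloor$, $k_1=k-k_2$ and $b=\lfloor(N-k_2)/k_1\rfloor$. Reserve $k_2$ columns, and form $k_1$ blocks of size $b$ from the others. For small $\alpha$,

$$k_1\log b=(\omega+o(1))P,\qquad b\ge1/\alpha,\qquad L/2\le k_1/k_2\le2L.$$

Fix $\beta\in(0,1]$ with $(1+\beta)^2(I(\theta)+\zeta)<\omega$, and apply Lemma 4 with $t=\sqrt N$. W.h.p. it gives at least $\frac12b^{k_1}e^{-P(I(\theta)+\zeta)}$ vectors $v_1$, each with a point $z\in B$ such that

$$\|Av_1/\sqrt{k_1}-z\|^2\le r^2:=(5/\beta)\,k\,\alpha^{\beta^2/2}.$$

Condition on the unreserved columns, and fix one such $v_1$. Set

$$c=\frac{\sqrt{k_1}\,z-Av_1}{\sqrt{k_2}},\qquad\rho=\frac{\zeta\tau}2\sqrt{k_1/k_2},\qquad K=c+[-\rho,\rho]^P.$$

For small $\alpha$ we have $\rho\ge2$. Then (5) with $\eta=1$ and (2) give

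$$\log(1/\gamma(K))\le2Lr^2+4P\alpha^{\zeta^2\tau^2/16}.$$

The ratios $k/k_2$ and $P/k_2$ grow only as powers of $L$. So the right side is at most $\kappa_0k_2/2$ for small $\alpha$.

Apply Proposition 2 to the reserved columns and the set $K$, with $\kappa=\kappa_0$, $\epsilon=1$ and $t=\sqrt N$. With conditional probability at least $1-e^{-\sqrt N}$, some sign vector $w$ on these columns has $\|Aw/\sqrt{k_2}-c\|_\infty\le2\rho$. Equivalently, $v=v_1+w$ satisfies

$$\|Av/\sqrt{k_1}-z\|_\infty\le\zeta\tau.$$

Thus $|v|=k$, and every ratio $x_\mu(v)/z_\mu$ lies in $\sqrt{k_1/k}\,[1-\zeta,1+\zeta]$. Since $k_1/k=1-o(1)$ and $\log(1-\zeta)\ge-2\zeta$, the vector $v$ has the required properties.

By Markov's inequality, w.h.p. at least half of the vectors $v_1$ can be completed in this way. Different $v_1$ give different $v$, and the stated count follows. ∎

### 4.3. Quenched computation of $s(d)$

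**Theorem 2.** *For Gaussian patterns, with $N\to\infty$ followed by $\alpha\to0$, each of the following holds w.h.p.*

*(a) The diameter satisfies*

$$1-d_{\max}=(\log2+o(1))\frac{\alpha}{\log(1/\alpha)}.$$

*(b) Fix $\omega>0$ and let $\delta=\lfloor\omega P/L\rfloor/N$. If $\omega<\log2$, then $s(1-\delta)=-\infty$. If $\omega>\log2$, then*

$$s(1-\delta)=\log2+\frac\alpha2\log\frac{2\delta}\pi+\alpha\Psi(\omega)+o(\alpha).$$

*(c) At the diameter itself,*

$$s(d_{\max})=\log2-\frac\alpha2\log\frac{\pi e^{\gamma_E}\log(1/\alpha)}{\alpha\log2}+o(\alpha).$$

*Proof.* (a) Proposition 1 and (10) exclude ternary solutions with $|v|\le\omega P/L$ for each fixed $\omega<\log2$. For each fixed $\omega>\log2$, Proposition 5 with small $\theta$ and $\zeta$ provides one. Theorem 1 gives $1-d_{\max}=k_*/N$. This proves (a), and also the first assertion of (b).

The remaining lower bounds use one common estimate. Fix $a\in\mathbb R$, $K\ge1$ and $\zeta>0$. Consider ternary solutions with $|v|=\delta N$ and

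$$\frac\alpha{2L}\le\delta\le\frac{K\alpha}L,\qquad\|x(v)\|^2\le KP,\qquad\sum_\mu\log x_\mu(v)\ge aP,\qquad\min_\mu x_\mu(v)\ge e^{-\zeta P}.\tag{14}$$

Since $m(v)=\sqrt{\delta/(1-\delta)}\,x(v)$, inequality (2) gives

$$\Lambda(v)\le P\Big(-\frac12\log\frac{2\delta}\pi-a+K\delta\Big).$$

For small $\alpha$ this is at most $PL$, and also $S(K\alpha/L)\le\alpha L$. So Proposition 3 applies with $\kappa=8\alpha L$, for which $\kappa^{5/4}=o(\alpha)$. W.h.p., every ternary solution satisfying (14) therefore has

$$\frac1N\log F(v)\ge\log2+\frac\alpha2\log\frac{2\delta}\pi+\alpha\big(a-C\zeta-o(1)\big).\tag{15}$$

(b) The upper bound follows from (12) and (10), with $\theta$ attaining the infimum that defines $\Psi(\omega)$.

For the lower bound, choose $\theta\in(0,1]$ with $I(\theta)<\omega$, and a small $\zeta$. The midpoints of Proposition 5 satisfy (14) with $a=\phi'(\theta)-4\zeta$ and $K=\max\{\omega,9/\tau^2\}$. Summing their contributions to (1) gives

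$$s(1-\delta)\ge\log2+\frac\alpha2\log\frac{2\delta}\pi+\alpha\big(\omega-I(\theta)+\phi'(\theta)-C\zeta-o(1)\big).$$

Take $\theta=1$ if $\omega>\omega_1$, and let $\theta\uparrow I^{-1}(\omega)$ otherwise. By (11), $\omega-I(\theta)+\phi'(\theta)$ equals or tends to $\Psi(\omega)$. Since $\zeta$ is arbitrarily small, (b) follows.

(c) The bound (12) is simultaneous in $\delta$, so it applies at $\delta=k_*/N$. By (a), $S(\delta)=(\log2+o(1))\alpha$ there. Moreover, $(\log2+\phi(\theta))/\theta\to\phi'(0)$ as $\theta\to0$. Choosing $\theta$ small and then $\alpha$ small gives

$$s(d_{\max})\le\log2+\frac\alpha2\log\frac{2k_*}{\pi N}+\alpha\phi'(0)+o(\alpha).\tag{16}$$

For the converse, fix $\zeta>0$, and take $K=2$ and $a=\phi'(0)-\zeta$. A fixed $v\ne0$ is a ternary solution with probability $2^{-P}$. Given this event, the $x_\mu(v)$ are independent copies of $|Z|$. Chernoff's bound controls the second and third conditions in (14), and the fourth fails with probability at most $Pe^{-\zeta P}$. So these three conditions hold except with conditional probability $e^{-cP}$, where $c=c(\zeta)>0$.

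For small $\alpha$, at most $e^{P(\log2+c/2)}$ ternary vectors have $|v|\le(\log2+c/3)P/L$. By a union bound and (a), w.h.p. every sparsest ternary solution satisfies (14). Then (15) matches (16) up to $(C\zeta+o(1))\alpha$, and $\zeta$ is arbitrary. Substituting (a) and the value of $\phi'(0)$ proves (c). ∎

Theorem 2 gives three regimes as the distance increases.

| Range of $\omega$ | Pair entropy, to order $\alpha$ |
|---|---|
| $\omega\ge\omega_1\approx0.977$ | equal to the annealed entropy |
| $\log2<\omega<\omega_1$ | strictly below the annealed entropy, but still close to $\log2$ |
| $\omega<\log2\approx0.693$ | $-\infty$ |

In the middle regime, (11) has the form of the frozen phase of a random energy model whose states are the midpoints. The proof shows that $e^{o(\alpha)N}$ midpoints already account for the entropy to this order. Since $\phi''(0)=\pi^2/8$, this branch reaches its end with infinite slope:

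$$\Psi(\omega)=\Psi(\log2)+\frac\pi2\sqrt{\omega-\log2}+O(\omega-\log2).$$

## 5. Discussion and Conclusion

At low density and for Gaussian patterns, the diameter of the solution space is set by the disappearance of midpoints. Each of the last midpoints still carries an entropy close to $\log2$, so the diameter cannot be found by setting the total pair entropy to zero. In terms of the coupling field $x$ of [1], the ground state of two repelling solutions, reached as $x\to-\infty$, is exponentially degenerate. Its residual entropy is given by Theorem 2(c).

The results have three restrictions. First, the density $\alpha_0$ given by the proof is very small. Proposition 1 shows that the annealed curve already fails at $\alpha=0.198$, but we have not proved a jump there, and our results do not contradict the zero of $s(d)$ reported in [1] at $\alpha=0.82$. Second, only Proposition 1 is proved for $\pm1$ patterns, because Proposition 2 decomposes a Gaussian matrix into independent Gaussian parts. Third, Theorem 2 is an expansion in $\alpha$ and does not assert that $d_{\max}$ converges at a fixed density.

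If the landscape does end at zero entropy near the capacity, its far edge must change character at an intermediate density. Locating that density is a natural next problem.

## Appendix A. Derivation of Proposition 2

We expose $G$ as a sum of independent Gaussian matrices of rapidly decreasing size. By concentration, each summand is close to a matrix that moves many sign vectors toward $B$. For most vectors in a dense subset of the cube, replacing one matrix by the other causes only a small error. The next summand cancels that error at little cost.

**Dense subsets of the cube.** If $W\subset\{\pm1\}^n$ and $|W|\ge2^ne^{-R}$, then every matrix $\Delta$ with $n$ columns satisfies

$$\frac1{|W|}\sum_{u\in W}\|\Delta u\|^2\le4(R+1)\|\Delta\|_F^2.\tag{A.1}$$

To see this, let $a$ be a unit vector and let $u$ be uniform on the cube. Then

$$\mathbb Ee^{\langle a,u\rangle^2/4}=\mathbb Ee^{Z\langle a,u\rangle/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

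By Jensen's inequality, the average of $\langle a,u\rangle^2$ over $W$ is at most $4(R+\log\sqrt2)$. Summing over the rows of $\Delta$ gives (A.1).

**The scales.** Take $\kappa_0=1500^{-4}$, and put $\eta=\kappa^{1/4}$ and $Q=\log(n/\epsilon)$. Let $j_*$ be the least integer with $\eta^{j_*-1}\le\epsilon/\sqrt n$. Since $\kappa n\ge Q>1$, we have $\eta^{-2}\le\sqrt n$, and so

$$j_*\le j_*\log(1/\eta)\le Q.\tag{A.2}$$

Write $G=\sum_{j=1}^{j_*}\sigma_jG_j$, where the $G_j$ are independent standard Gaussian matrices, $\sigma_j=\sigma_1\eta^{j-1}$ for $j\ge0$, and $\sum_{j=1}^{j_*}\sigma_j^2=1$. With independent standard Gaussian vectors $Z_l\in\mathbb R^P$, define

$$Y_j(u)=\sum_{l=1}^j\sigma_l\frac{G_lu}{\sqrt n},\qquad h_j(y)=\mathbb P\Big(y+\sum_{l=j+1}^{j_*}\sigma_lZ_l\in B\Big).$$

Then $h_0(0)=\gamma(B)$, $h_{j_*}=\mathbf 1_B$, and $h_{j-1}(y)=\int h_j(y+\sigma_jz)\,d\gamma(z)$. Each $h_j$ is upper semicontinuous.

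We construct nonempty sets $U_j\subset\{\pm1\}^n$, numbers $\Lambda_j,r_j\ge0$, and points $y_j(u)$, all determined by $G_1,\dots,G_j$, such that

$$h_j(y_j(u))\ge e^{-\Lambda_j},\qquad\|Y_j(u)-y_j(u)\|\le\sigma_jr_j\qquad(u\in U_j).\tag{A.3}$$

Start with $U_0=\{\pm1\}^n$, $y_0=0$, $\Lambda_0=\Lambda$ and $r_0=0$.

**The targets at step $j$.** Condition on $G_1,\dots,G_{j-1}$. For $u\in U_{j-1}$ and integers $i\ge-1$, consider the closed sets

$$K_u^i=\{z:h_j(y_{j-1}(u)+\sigma_jz)\ge e^{i-\Lambda_{j-1}}\}.$$

Let $\bar p_i$ be the average of $\gamma(K_u^i)$ over $u\in U_{j-1}$. Pointwise in $z$,

$$e^{\Lambda_{j-1}}h_j(y_{j-1}(u)+\sigma_jz)\le e^{-1}+\sum_{i\ge-1}e^{i+1}\mathbf 1_{K_u^i}(z).$$

Integrating and averaging gives $\sum_ie^{i+1}\bar p_i\ge1-e^{-1}>1/2$. Since $\sum_{i\ge-1}\eta e^{-\eta(i+1)}\le2$, there is a least integer $i_j\ge-1$ with

$$\bar p_{i_j}\ge\frac\eta4e^{-(1+\eta)(i_j+1)}.$$

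Put $\Lambda_j=\Lambda_{j-1}-i_j$. This is nonnegative, because some $K_u^{i_j}$ is nonempty and $h_j\le1$.

To cancel the previous error, we translate each target by $a_u=(Y_{j-1}(u)-y_{j-1}(u))/\sigma_j$. By (A.3), $\|a_u\|\le r_{j-1}/\eta$. By (5) and Jensen's inequality, the average of $\gamma(K_u^{i_j}-a_u)$ over $U_{j-1}$ is at least $e^{-\ell_j}$, where

$$\ell_j=(1+\eta)^2(i_j+1)+2\log(4/\eta)+r_{j-1}^2/\eta^3.\tag{A.4}$$

Set $R_j=\sum_{l=1}^j(\ell_l+\log4)$. Both $\ell_j$ and $R_j$ are determined before $G_j$ is exposed.

**The surviving vectors.** For a $P\times n$ matrix $G'$, let

$$W(G')=\{u\in U_{j-1}:G'u/\sqrt n\in K_u^{i_j}-a_u\}.$$

When $G'$ is Gaussian, $|W(G')|/|U_{j-1}|$ lies in $[0,1]$ and has mean at least $e^{-\ell_j}$. Therefore the closed set

$$E_j=\{G':|W(G')|\ge\tfrac12e^{-\ell_j}|U_{j-1}|\}$$

has $\gamma(E_j)\ge\frac12e^{-\ell_j}$. Let $G_j'$ be a point of $E_j$ nearest to $G_j$, chosen measurably. Put

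$$D_j=\|G_j-G_j'\|_F,\qquad r_j^2=\frac{8(R_j+1)D_j^2}n,$$

$$U_j=\{u\in W(G_j'):\|(G_j-G_j')u\|\le r_j\sqrt n\}.$$

By induction, $|W(G_j')|\ge2\cdot2^ne^{-R_j}$. By (A.1) and Markov's inequality, $U_j$ contains at least half of $W(G_j')$. Hence

$$|U_j|\ge2^ne^{-R_j}.\tag{A.5}$$

For $u\in U_j$, define

$$y_j(u)=Y_{j-1}(u)+\sigma_j\frac{G_j'u}{\sqrt n}=y_{j-1}(u)+\sigma_j\Big(a_u+\frac{G_j'u}{\sqrt n}\Big).$$

The first expression gives the error bound in (A.3). The second gives the bound on $h_j$, because $u\in W(G_j')$. This completes step $j$.

**The total cost.** By (3), the process $\exp\big(\frac14\sum_{l\le j}D_l^2-R_j\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-t}$,

$$\sum_{l\le j}D_l^2\le4(R_j+t)\qquad\text{for all }j\le j_*.\tag{A.6}$$

We work on this event. Since $\sum_{l\le j}i_l=\Lambda-\Lambda_j\le\Lambda$, equations (A.2) and (A.4) give

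$$R_j\le\Lambda^*+\eta^{-3}\sum_{l<j}r_l^2,\qquad\Lambda^*=(1+3\eta)\Lambda+11Q.$$

We show by induction that $R_j+1\le23\kappa n$. If this holds at all earlier steps, then (A.6) gives $\sum_{l<j}r_l^2\le736\kappa(R_j+t)$. Since $\kappa=\eta^4$,

$$R_j\le\Lambda^*+736\,\eta\,(R_j+t).\tag{A.7}$$

As $736\eta\le1/2$, it follows that $R_j\le2\Lambda^*+t\le22\kappa n$. Together with $\kappa n>1$, this closes the induction.

Substituting $R_j\le2\Lambda^*+t$ into the right side of (A.7) yields

$$R_{j_*}\le\Lambda+C\eta(\Lambda+t)+CQ.$$

Moreover, $r_{j_*}^2\le736\kappa(R_{j_*}+t)\le n$, so $\sigma_{j_*}r_{j_*}\le\epsilon$.

For $u\in U_{j_*}$, (A.3) now says that $y_{j_*}(u)\in B$ and that $Gu/\sqrt n=Y_{j_*}(u)$ lies within $\epsilon$ of this point. The count (A.5) completes the proof. ∎

## References

[1] H. Huang, K. Y. M. Wong and Y. Kabashima, Entropy landscape of solutions in the binary perceptron problem, arXiv:1304.2850 (2013).

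[2] S. Gong and S. Li, Strong freezing in binary perceptron models, arXiv:2610.06275 (2026).

[3] W. Krauth and M. Mézard, Storage capacity of memory networks with binary couplings, *J. Phys. France* **50** (1989) 3057.

[4] J. Ding and N. Sun, Capacity lower bound for the Ising perceptron, *Proc. STOC* (2019).

[5] B. Huang, Capacity threshold for the Ising perceptron, arXiv:2404.18902 (2024).

[6] Y. Shmalo, The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions, arXiv:2607.11010 (2026).

[7] E. Abbe, S. Li and A. Sly, Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster, arXiv:2111.03084 (2021).

[8] H. Daudé, M. Mézard, T. Mora and R. Zecchina, Pairs of SAT-assignments in random Boolean formulæ, *Theor. Comput. Sci.* **393** (2008) 260.

[9] B. Aubin, W. Perkins and L. Zdeborová, Storage capacity in symmetric binary perceptrons, arXiv:1901.00314 (2019).

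[10] C. Baldassi, R. Della Vecchia, C. Lucibello and R. Zecchina, Clustering of solutions in the symmetric binary perceptron, arXiv:1911.06756 (2019).

[11] P. Turner, R. Meka and P. Rigollet, Balancing Gaussian vectors in high dimension, *Proc. COLT* (2020).

[12] S. Nakajima and N. Sun, Sharp threshold sequence and universality for Ising perceptron models, *Proc. SODA* (2023).

[13] D. J. Altschuler, Critical window of the symmetric perceptron, *Electron. J. Probab.* **28** (2023).

[14] J. H. Kim and J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, *J. Comput. Syst. Sci.* **56** (1998) 223.

[15] A. M. Frieze, On the independence number of random graphs, *Discrete Math.* **81** (1990) 171.

[16] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* **24** (1981) 2613.

[17] E. Buffet, A. Patrick and J. V. Pulé, Directed polymers on trees: a martingale approach, *J. Phys. A* **26** (1993) 1823.

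[18] H. Gutfreund and Y. Stein, Capacity of neural networks with discrete synaptic couplings, *J. Phys. A* **23** (1990) 2613.

[19] J. Niles-Weed and I. Zadik, It was "all" for "nothing": sharp phase transitions for noiseless discrete channels, *Proc. COLT* (2021).

[20] B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.* **1** (1991) 188.

[21] E. Nelson, The free Markoff field, *J. Funct. Anal.* **12** (1973) 211.
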